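\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{stmaryrd}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\bigAND}{\mathop{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\SELECT}{\mathrm{SELECT}}
\newcommand{\bound}{\mathrm{bound}}
\newcommand{\isLit}{\mathrm{isLiteral}}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\var}[1]{\mathrm{var}(#1)}
\newcommand{\cert}[1]{\mathrm{cert}(#1)}
\newcommand{\semm}[2]{\llbracket #1 \rrbracket_{#2}}
\newcommand{\sem}[1]{\semm{#1}G}
\newcommand{\frag}[1]{\text{SPARQL}(#1)}
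\newcommand{\Body}{\mathit{Body}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\q}[1]{\mathord{?#1}}

\begin{document}

\title{A dichotomy for the satisfiability of SPARQL patterns \\
with arbitrary filter conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Van den Bussche and Picalausa determined which combinations of six
kinds of filter conditions make satisfiability decidable for SPARQL patterns
built with AND, UNION, OPT and FILTER\@. We settle this question for every set
$F$ of filter conditions that is closed under renaming of variables, whatever
built-in predicates it uses. The obstruction is a finite configuration of
conditions that we call a conflict. Satisfiability is decidable if and only
if $F$ has no conflict and one can test whether a single condition is
satisfiable with a prescribed set of bound variables. If $F$ is finite up to
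renaming, the problem is in P, NP-complete, or undecidable. The size $h$ of a
smallest conflict is an exact threshold. With fewer than $h$ filters,
satisfiability reduces to the test for single conditions. With $h$ filters
and two OPT operators it is undecidable, without UNION, and even if only a
conjunction of variable-free triples varies. For instance, a single
isLiteral filter is enough. With one OPT operator the problem is decidable,
provided that the filter predicates have a decidable existential theory. For
Boolean combinations of bound, equality and type tests, we list all maximal
decidable fragments, and show that in each undecidable fragment the case of
one OPT operator is $\Sigma_2^p$-complete.
\end{abstract}

\section{Introduction}

SPARQL is the language recommended by the W3C for querying RDF graphs
\cite{sparql}. Its core, as formalized by P\'erez, Arenas and Gutierrez
\cite{pag}, consists of patterns built from triples by the operators AND,
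UNION, OPT and FILTER\@. A pattern is \emph{satisfiable} if it has an answer
on some RDF graph. Since OPT together with a suitable filter can express
difference \cite{ag,ap}, no algorithm decides satisfiability for all patterns.

Zhang, Van den Bussche and Picalausa \cite{zvp} asked which filters are
responsible. They considered the conditions $\bound(\q x)$, $\q x=\q y$ and
$\q x=c$ and their negations. Among the fragments obtained by allowing some of
these six kinds, they found exactly two maximal decidable ones,
$\frag{\bound,=,\neq_c}$ and $\frag{\bound,\neq,\neq_c}$, both NP-complete.
This leaves two questions. First, actual filters also use type tests,
comparisons, string functions and user-defined predicates, and one may want to
allow a compound condition without allowing all of its parts. Which sets of
such conditions are decidable? Second, the undecidability proofs spend a new
OPT operator and new filters on every difference in a relational expression.
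How many are really needed?

Our main result is a classification of \emph{all} sets $F$ of filter
conditions that are closed under renaming of variables. A condition may be any
property of the values of finitely many, possibly unbound, variables. We say
that $F$ has a \emph{conflict} if one of two things happens. Either some
condition can be satisfied with a certain set of variables bound, but not with
one more variable bound. Or finitely many conditions, each satisfiable with a
prescribed set of bound variables, cannot be satisfied together using IRIs.
We prove that satisfiability for $\frag F$ is decidable if and only if $F$ has
no conflict and satisfiability of a single condition, with prescribed bound
variables, is decidable (Corollary~\ref{cordich}). When $F$ is finite up to
renaming, the latter requirement is automatic, and the problem is in P,
NP-complete or undecidable, according to explicit criteria.

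The proof gives a sharper statement. Let $h(F)$ be the number of conditions in
a smallest conflict. For patterns with fewer than $h(F)$ filters,
satisfiability depends only on which variables can be bound
(Theorem~\ref{thmgamma}). On the other hand, if $F$ has a conflict, there is
one fixed UNION-free pattern, with $h(F)$ filters and two OPT operators, whose
conjunction with given variable-free triples has an undecidable satisfiability
problem (Theorem~\ref{thmund}). For the three minimal undecidable fragments of
\cite{zvp}, namely $\frag{\neg\bound}$, $\frag{=_c}$ and $\frag{=,\neq}$, the
least numbers of filters are one, one and two. Two OPT operators are also
optimal whenever the filter predicates have a decidable existential theory.
Under that assumption we prove decidability for a class that includes the
patterns with one OPT and the well-designed patterns
(Theorem~\ref{thmstable}).

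For Boolean combinations of bound, equality and type tests, the classification
can be made explicit (Theorem~\ref{thmmax}). Two maximal decidable fragments
properly contain the two of \cite{zvp}. There is one further maximal fragment
for every IRI, and there are no others.

We build on two ideas from \cite{zvp}: the computation of the possible domains
of answers, and the use of clashing filters to emulate difference. Zhang,
Van den Bussche, Wang and Wang \cite{zvww} later classified fragments of
SPARQL~1.1 by their operators. They showed that AND and MINUS suffice for
undecidability, so doing without UNION is not new in itself. Tan, Van den
Bussche and Zhang \cite{tvz} proved undecidability in the algebra of binary
relations with differences nested two deep, without bounding their number.
Han et al.\ \cite{han} give inference rules for several built-in predicates in
well-designed patterns. Closest to our reduction are the undecidability proofs
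for containment with projection, by Pichler and Skritek \cite{ps}, and for
subsumption of weakly well-designed patterns, by Kaminski and Kostylev
\cite{kk19}. From these we take the idea of enforcing a dependency by an
optional part that is not allowed to fail.

Section~\ref{secdef} fixes the definitions. Sections~\ref{secdec}
and~\ref{secund} prove the two halves of the classification.
Section~\ref{secmax} determines the maximal fragments for Boolean
combinations, and Section~\ref{secstable} treats restricted uses of OPT\@.
Section~\ref{secext} adds two operators of the W3C algebra, and
Section~\ref{secconcl} closes with open questions.

\section{SPARQL and constraint languages} \label{secdef}

We use the set-based formalization of \cite{pag,zvp}, except that filter
conditions are arbitrary.

\subsection{RDF graphs and mappings}

The set $U$ of RDF terms is the disjoint union of three countably infinite
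sets: the IRIs $I$, the blank nodes $B$, and the literals $L$. The elements of
$I\cup L$ are the \emph{constants}. A \emph{graph} is a finite subset of
$(I\cup B)\times I\times U$.

Let $V$ be a countably infinite set of variables. A \emph{scheme} is a finite
subset of $V$, and a \emph{mapping} is a function $\mu$ from a scheme
$\dom\mu$ to $U$. We write $\mu|_X$ for the restriction of $\mu$ to
$X\cap\dom\mu$. Two mappings are \emph{compatible}, written $\mu_1\sim\mu_2$,
if they agree wherever both are defined. For sets of mappings, put
\begin{align*}
\Omega_1\Join\Omega_2 &= \{\mu_1\cup\mu_2 \mid \mu_1\in\Omega_1,\
  \mu_2\in\Omega_2,\ \mu_1\sim\mu_2\},\\
\Omega_1\smallsetminus\Omega_2 &= \{\mu_1\in\Omega_1 \mid
  \text{$\mu_1\sim\mu_2$ for no $\mu_2\in\Omega_2$}\},\\
\Omega|_X &= \{\mu|_X\mid\mu\in\Omega\}.
\end{align*}

\subsection{Constraint languages}

A \emph{constraint} $C$ consists of a scheme $\var C$ and an arbitrary set of
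mappings whose domains are contained in $\var C$. We write $\mu\models C$ if
$\mu|_{\var C}$ belongs to this set. A \emph{constraint language}, or just
\emph{language}, is a set $F$ of constraints closed under injective renaming
of variables.

For algorithmic questions, the constraints of $F$ are assumed to have finite
notations that display their variables. We do not assume that $\models$ is
computable. We call $F$ \emph{finite} if it has finitely many members up to
renaming. In that case a constraint is written as one of finitely many names
followed by its list of variables.

A constraint is \emph{simple} if it is given as a Boolean combination of atoms
\[ \bound(\q x),\quad \q x=\q y,\quad \q x=c,\quad \mathrm{isIRI}(\q x),\quad
\mathrm{isBlank}(\q x),\quad \isLit(\q x), \]
where $c$ is a constant and $=$ is identity of terms. As usual in SPARQL, an
atom other than $\bound(\q x)$ has the value \emph{error} when one of its
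variables is unbound, the connectives follow Kleene's three-valued tables, and
$\mu\models C$ means that the value is \emph{true}. We need two properties of
a simple constraint $C$. The relation $\mu\models C$ can be tested in
polynomial time. It is also \emph{invariant} under the permutations of $U$
that preserve $I$, $B$ and $L$ and fix the constants in $C$.

The six kinds of constraints in \cite{zvp} are simple. They are denoted by
$\bound$, $\neg\bound$, $=$, $\neq$ (between distinct variables), and $=_c$,
$\neq_c$ (between a variable and any constant).

\subsection{Syntax and semantics of patterns}

A \emph{triple pattern} is an element of
$(I\cup L\cup V)\times(I\cup V)\times(I\cup L\cup V)$. The patterns of
$\frag F$ are generated from the triple patterns by the binary operators AND,
UNION and OPT, and by forming $P\FILTER C$ with $C\in F$. The number of
\emph{filters} in $P$ is the number of occurrences of FILTER\@. The set of
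variables occurring in $P$, filters included, is $\var P$.

For a triple pattern $t$, let $\mu(t)$ be the result of replacing its
variables by their values under $\mu$. The set $\sem P$ of \emph{answers} of
$P$ on a graph $G$ is given by
\begin{align*}
\sem t &= \{\mu \mid \dom\mu=\var t,\ \mu(t)\in G\},\\
\sem{P_1\UNION P_2} &= \sem{P_1}\cup\sem{P_2},\\
\sem{P_1\AND P_2} &= \sem{P_1}\Join\sem{P_2},\\
\sem{P_1\OPT P_2} &= (\sem{P_1}\Join\sem{P_2})\cup
  (\sem{P_1}\smallsetminus\sem{P_2}),\\
\sem{P_1\FILTER C} &= \{\mu\in\sem{P_1}\mid\mu\models C\}.
\end{align*}

Two abbreviations will be useful. If $D$ is a nonempty graph without blank
nodes, $\langle D\rangle$ is the AND of its triples. Its only answer on $G$ is
the empty mapping if $D\subseteq G$, and otherwise it has none. Next, fix an
IRI $k$. For a scheme $S$, let
\[ K_S = (k,k,k)\AND\Bigl(\bigAND_{\q x\in S}(k,k,\q x)\Bigr), \]
where, here and below, an empty conjunction is omitted. All answers of $K_S$
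have domain $S$, and every mapping with domain $S$ is an answer on some graph.

\section{Satisfiability: fragments without conflicts} \label{secdec}

In this section we define conflicts. We then show that, when a pattern has too
few filters to form a conflict, only the domains of its answers matter.

\subsection{Schemes and conflicts}

For a scheme $S$ and a constraint $C$, write $S\vdash C$ if some mapping with
domain exactly $S$ satisfies $C$. This depends only on $S\cap\var C$. Note that
\begin{equation} \label{eqsingle}
S\vdash C \quad\Longleftrightarrow\quad
\text{$K_S\FILTER C$ is satisfiable.}
\end{equation}
With this reading of $\vdash$, the set of schemes $\Gamma(P)$ introduced in
\cite{zvp} makes sense for all constraints. For a triple pattern $t$, let
$\Gamma(t)=\emptyset$ if the first component of $t$ is a literal, and
$\Gamma(t)=\{\var t\}$ otherwise. Further, let
\begin{align*}
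\Gamma(P_1\UNION P_2) &= \Gamma(P_1)\cup\Gamma(P_2),\\
\Gamma(P_1\AND P_2) &= \{S_1\cup S_2\mid S_1\in\Gamma(P_1),\
  S_2\in\Gamma(P_2)\},\\
\Gamma(P_1\OPT P_2) &= \Gamma(P_1\AND P_2)\cup\Gamma(P_1),\\
\Gamma(P_1\FILTER C) &= \{S\in\Gamma(P_1)\mid S\vdash C\}.
\end{align*}

A \emph{requirement} of $F$ is a pair $(C,S)$ with $C\in F$,
$S\subseteq\var C$ and $S\vdash C$. A \emph{valuation} is a total function
$\nu:V\to I$; its values are IRIs. It \emph{meets} $(C,S)$ if
$\nu|_S\models C$. There are two kinds of \emph{conflicts} of $F$.
\begin{itemize}
\item
A \emph{domain conflict} is a requirement $(C,S)$ together with a variable
$\q x\in\var C\setminus S$ such that $S\cup\{\q x\}\nvdash C$. Its size is one.
\item
A \emph{value conflict} is a finite set of requirements such that no valuation
meets all of them. Its size is its cardinality, which is at least one.
\end{itemize}
Let $h(F)$ be the least size of a conflict of $F$. If there is no conflict, we
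call $F$ \emph{conflict-free} and put $h(F)=\infty$.

\begin{example} \label{exh}
In each item we take the closure under renaming.
\begin{enumerate}
\item
The constraint $\neg\bound(\q x)$ gives a domain conflict with $S=\emptyset$,
so $h=1$.
\item
For equalities and nonequalities together, $h=2$. The same holds for
equalities between a variable and an arbitrary IRI.
\item
Each of $\isLit(\q x)$, $\mathrm{isBlank}(\q x)$, $\q x=42$, and the numerical
comparison $\q x<\q y$ is satisfiable, but not by IRIs. Each therefore has
$h=1$. In particular $h=1$ for the class $=_c$, which allows literals.
\item
View IRIs as strings, and allow the tests ``$\q x$ contains $w$ as a
substring'', for all alphanumeric strings $w$, along with $\bound$, $\neq$ and
$\neq_c$. Here $S\vdash C$ just says $\var C\subseteq S$. Finitely many
requirements are met by distinct new IRIs that contain all the strings
concerned. So $h=\infty$. In contrast, the two tests for the prefixes
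\texttt{http:} and \texttt{urn:} give $h=2$.
\item
Take distinct IRIs $c_1,\dots,c_n$ with $n\geq2$, and let $C_i$ be
$\bigvee_{j\neq i}\q x=c_j$. Together the $C_i$ form a value conflict. Among
fewer than $n$ requirements some $C_j$ is not used, and the constant valuation
$c_j$ meets them all. So $h=n$. \qed
\end{enumerate}
\end{example}

The positive half of the classification is the following.

\begin{theorem} \label{thmgamma}
Let $F$ be a constraint language, and let $P$ be a $\frag F$ pattern with
fewer than $h(F)$ filters. Then $P$ is satisfiable if and only if\/
$\Gamma(P)\neq\emptyset$.
\end{theorem}

Necessity follows from the next lemma, which is proved as in \cite{zvp}.

\begin{lemma} \label{lemdom}
For every pattern $P$, if $\mu\in\sem P$ then $\dom\mu\in\Gamma(P)$.
\end{lemma}
\begin{proof}
By induction on $P$. A triple pattern starting with a literal has no answers.
For AND and OPT, use $\dom{\mu_1\cup\mu_2}=\dom{\mu_1}\cup\dom{\mu_2}$. For
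FILTER, use that $\mu\models C$ implies $\dom\mu\vdash C$. The other cases are
immediate.
\end{proof}

For sufficiency, we collect at most one requirement from each filter, and
choose the valuation afterwards. For a valuation $\nu$, let $G_{\nu,P}$ consist
of the triples $\nu(t)$, where $t$ is a triple pattern of $P$ that does not
start with a literal. This is a graph, because $\nu$ takes its values in $I$.

\begin{lemma} \label{lemcollect}
Let $P$ be a $\frag F$ pattern with $f<h(F)$ filters, and let $S\in\Gamma(P)$.
There are a scheme $S'\supseteq S$ and a set $\Lambda$ of at most $f$
requirements such that $\nu|_{S'}\in\sem P$ for every valuation $\nu$ meeting
$\Lambda$ and every graph $G\supseteq G_{\nu,P}$.
\end{lemma}
\begin{proof}
By induction on $P$. For a triple pattern take $S'=S$ and $\Lambda=\emptyset$.
For a UNION, use an operand that contributes $S$.

Let $P=P_1\AND P_2$ and $S=S_1\cup S_2$ with $S_i\in\Gamma(P_i)$. Induction
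gives $S_i'$ and $\Lambda_i$. Restrictions of one valuation are compatible, so
$S'=S_1'\cup S_2'$ and $\Lambda=\Lambda_1\cup\Lambda_2$ will do.

Let $P=P_1\OPT P_2$. If $\Gamma(P_2)=\emptyset$, then $\Gamma(P)=\Gamma(P_1)$,
and $P$ has the same answers as $P_1$ by Lemma~\ref{lemdom}. The claim for
$P_1$ then applies. Otherwise $S$ is contained in a member of
$\Gamma(P_1\AND P_2)$. Apply the argument for AND to that member, and use
$\sem{P_1\AND P_2}\subseteq\sem P$.

Let $P=P_1\FILTER C$. Then $S\in\Gamma(P_1)$ and $S\vdash C$. Induction gives
$S'\supseteq S$ and $\Lambda_1$. Since $h(F)>f\geq1$, there is no domain
conflict. Adding the variables of $S'\setminus S$ one at a time, we obtain
$S'\vdash C$. Thus $(C,S'\cap\var C)$ is a requirement, and we add it to
$\Lambda_1$.
\end{proof}

To finish the proof of Theorem~\ref{thmgamma}, apply the lemma to any
$S\in\Gamma(P)$. The set $\Lambda$ is too small to be a conflict, so some
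valuation $\nu$ meets it. Then $P$ has an answer on $G_{\nu,P}$.

\subsection{Computational complexity}

For a finite language, $\vdash$ is described by a finite table, however
complicated the constraints themselves are.

\begin{proposition} \label{propfinite}
Let $F$ be finite and conflict-free. If every satisfiable constraint of $F$ is
satisfied by the empty mapping, then satisfiability for $\frag F$ is in P\@.
Otherwise it is NP-complete. In both cases it is in P for UNION-free patterns.
\end{proposition}
\begin{proof}
By Theorem~\ref{thmgamma} we must test whether $\Gamma(P)\neq\emptyset$. This
is in NP: construct a scheme bottom-up, choosing one of the two alternatives
at every UNION and OPT, and checking $\vdash$ at the filters.

As there is no domain conflict, $S\vdash C$ is preserved when $S$ grows. In
the first case of the proposition, each filter therefore keeps all schemes or
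none, and emptiness of $\Gamma$ can be propagated bottom-up. Likewise, for a
UNION-free pattern, induction shows that $\Gamma$ is empty or has a greatest
element, which can be computed bottom-up. Indeed, AND and OPT take the union
of the greatest elements when both exist; an OPT whose right operand has no
scheme keeps the left schemes; and a filter keeps the greatest element or
keeps nothing.

Now suppose that $C\in F$ is satisfiable, but not by the empty mapping. Take a
minimal $S$ with $S\vdash C$, and some $\q x\in S$. Satisfiability for
$\frag\bound$ is NP-hard \cite{zvp}. In a pattern $P$ of that fragment,
replace each $Q\FILTER\bound(\q y)$ by
\[ (Q\AND K_{S'\setminus\{\q y\}})\FILTER C', \]
where $(C',S')$ is a copy of $(C,S)$ in which $\q x$ becomes $\q y$ and all
other variables are new. By minimality of $S$, this filter keeps exactly the
schemes containing $\q y$. So, for the resulting pattern $P'$, erasing the new
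variables from the members of $\Gamma(P')$ yields $\Gamma(P)$. Both languages
are conflict-free, hence $P'$ is satisfiable if and only if $P$ is.
\end{proof}

\section{Undecidable fragments} \label{secund}

We now show that Theorem~\ref{thmgamma} cannot be extended by even one filter.

\begin{theorem} \label{thmund}
Let $F$ be a constraint language that has a conflict. There is a UNION-free
$\frag F$ pattern $P_F$, with two OPT operators and $h(F)$ filters, for which
the following problem is undecidable: given a nonempty graph $D\subseteq I^3$,
is $\langle D\rangle\AND P_F$ satisfiable?
\end{theorem}

Together with the previous section, this gives the classification.

\begin{corollary} \label{cordich}
Let $F$ be a constraint language. Satisfiability for $\frag F$ is decidable if
and only if $F$ is conflict-free and the relation $S\vdash C$ is decidable for
$C\in F$. If $F$ is finite, the problem is undecidable when $F$ has a
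conflict, and otherwise it is in P or NP-complete, as specified in
Proposition~\ref{propfinite}.
\end{corollary}
\begin{proof}
The two conditions are necessary by Theorem~\ref{thmund} and
\eqref{eqsingle}. If they hold, $\Gamma(P)$ is computable and
Theorem~\ref{thmgamma} applies to every pattern.
\end{proof}

A smallest conflict provides just enough filters for one difference. So the
proof of Theorem~\ref{thmund} has two parts. We first emulate one difference,
and then show that one difference between filter-free patterns is enough.

\subsection{From a conflict to a difference}

The next construction generalizes the emulations by a negated
bound-constraint \cite{ag,ap} and by two clashing filters \cite{zvp}.

\begin{lemma} \label{lemdiff}
Let $F$ have a conflict. There are a graph $H$ and a polynomial-time
construction of a $\frag F$ pattern $\Delta(P_1,P_2)$ from filter-free
patterns $P_1$ and $P_2$, such that for all graphs $G$:
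\begin{enumerate}
\item
if $\sem{\Delta(P_1,P_2)}\neq\emptyset$, then
$\sem{P_1}\smallsetminus\sem{P_2}\neq\emptyset$;
\item
if $G\supseteq H$, the converse holds as well.
\end{enumerate}
The pattern $\Delta(P_1,P_2)$ has $h(F)$ filters. It has one more OPT than
$P_1$ and $P_2$ together, and no additional UNION.
\end{lemma}
\begin{proof}
Fix a conflict of size $n=h(F)$. By renaming the variables of $P_1$ and $P_2$
simultaneously, we may assume that none of them occurs in a constraint of the
conflict. We will use the following observation. If $Q$ shares no variable
with $P_1$ or $P_2$, and $\sem Q\neq\emptyset$, then
\begin{equation} \label{eqpad}
\sem{P_1}\smallsetminus\sem{P_2\AND Q}=\sem{P_1}\smallsetminus\sem{P_2}.
\end{equation}

\emph{Domain conflict.} Suppose $S\vdash C$ and $S\cup\{\q x\}\nvdash C$.
Choose $\beta\models C$ with domain $S$, and define
\begin{align*}
H&=\{(k,k,k)\}\cup\{(k,k,\beta(\q y))\mid\q y\in S\},\\
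\Delta(P_1,P_2)&=\bigl((P_1\OPT(P_2\AND K_{\{\q x\}}))\AND K_S\bigr)\FILTER C.
\end{align*}
Suppose this pattern has an answer $\mu$ on $G$. Then $(k,k,k)\in G$ because
of $K_S$, so $K_{\{\q x\}}$ has an answer. The set $\dom\mu\cap\var C$ is $S$
or $S\cup\{\q x\}$, and the filter excludes the latter. Hence the answer of
the OPT used in $\mu$ lies in
$\sem{P_1}\smallsetminus\sem{P_2\AND K_{\{\q x\}}}$, and \eqref{eqpad} gives
property~1. Conversely, if $G\supseteq H$ and
$\mu_1\in\sem{P_1}\smallsetminus\sem{P_2}$, then $\mu_1\cup\beta$ is an answer.

\emph{Value conflict.} Let the conflict be $\{(C_1,S_1),\dots,(C_n,S_n)\}$ and
put $X=S_1\cup\dots\cup S_n$. By minimality of $n$, some valuation $\nu$ meets
the first $n-1$ requirements. Choose also $\beta\models C_n$ with domain
$S_n$; its values need not be IRIs. Define
\begin{align*}
H_0&=\{(k,k,k)\}\cup\{(k,\nu(\q x),k),\,(k,k,\nu(\q x))\mid\q x\in X\},\\
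H&=H_0\cup\{(k,k,\beta(\q x))\mid\q x\in S_n\},\\
Q&=(k,k,k)\AND\Bigl(\bigAND_{\q x\in X}(k,\q x,k)\Bigr)\AND
  \Bigl(\bigAND_{i<n}(K_{S_i}\FILTER C_i)\Bigr),
\end{align*}
and let $\Delta(P_1,P_2)$ be
\[ (P_1\OPT(P_2\AND Q))\AND(K_{S_n}\FILTER C_n)\AND\langle H_0\rangle. \]

Every answer $\alpha$ of $Q$ has domain $X$ and satisfies
$\alpha|_{S_i}\models C_i$ for $i<n$. Its values are IRIs, because they occur
in the middle of a triple. So $\alpha$ extends to a valuation, and since the
requirements form a conflict, $\alpha|_{S_n}\not\models C_n$. Consequently, no
answer of $Q$ is compatible with an answer of $K_{S_n}\FILTER C_n$.

Suppose $\Delta(P_1,P_2)$ has an answer on $G$. By what we just saw, the answer
of the OPT that it uses lies in $\sem{P_1}\smallsetminus\sem{P_2\AND Q}$.
Moreover $H_0\subseteq G$, so $\nu|_X\in\sem Q$. Now \eqref{eqpad} gives
property~1. Conversely, if $G\supseteq H$ and
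$\mu_1\in\sem{P_1}\smallsetminus\sem{P_2}$, then $\mu_1\cup\beta$ is again an
answer.
\end{proof}

\subsection{Finite semigroups}

We reduce from the following problem; see also \cite[Section~5]{sapir}. Word
problems have often been applied to database constraints, for example to path
constraints \cite{bfw}. Representing a multiplication by a ternary relation
subject to fixed dependencies is an idea used by Kolaitis, Panttaja and Tan
\cite{kpt}.

\begin{theorem}[Gurevich \cite{gurevich}]
It is undecidable, given nonempty words $s_1,t_1,\dots,s_m,t_m,s,t$ over a
finite alphabet, whether every interpretation of the letters in a finite
semigroup that satisfies all $s_i=t_i$ also satisfies $s=t$.
\end{theorem}

Fix three distinct IRIs $a$, $b$ and $e$. An \emph{instance} consists of a
finite set $A\subseteq I$ containing them, and a relation $E\subseteq A^3$
that contains $(e,e,e)$ and has no other triple mentioning $e$. The instance
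is \emph{separable} if there are a finite semigroup $M$ and a function
$\pi:A\to M$ such that $\pi(u)\pi(v)=\pi(w)$ for all $(u,v,w)\in E$, and
$\pi(a)\neq\pi(b)$.

Separability is undecidable. To see this, introduce a new letter for every
prefix of length at least two of the given words, and define it by a triple as
the product of the preceding prefix and the last letter. Each premise
$s_i=t_i$ becomes an equation between two letters, which we remove by
identifying them. If this identifies the letters for $s$ and $t$, the
implication is valid. Otherwise call these letters $a$ and $b$, and add a new
letter $e$ with the triple $(e,e,e)$. The last step is harmless, since an
identity element can be adjoined to any finite semigroup. The resulting
instance is separable exactly when the implication fails.

Filter-free patterns have no way to demand that a product be unique. We
therefore describe separability without using equality. Call a finite relation
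$T\subseteq U^3$ \emph{good} if it has the following three properties, where
$T(u,v,w)$ stands for $(u,v,w)\in T$.
\begin{enumerate}
\item[(G1)]
If $T(u,v,w)$, $T(s,u,t)$ and $T(t,v,z)$, then $T(s,w,z)$.
\item[(G2)]
If $T(u,v,w)$ and $T(s,w,z)$, then $T(s,u,t)$ and $T(t,v,z)$ for some $t$.
\item[(G3)]
There are $d$ and $d'$ with $T(e,a,d)$ and $T(e,b,d')$, but not $T(e,b,d)$.
\end{enumerate}

\begin{lemma} \label{lemgood}
If $(A,E)$ is separable, then $E$ is contained in a good relation
$T\subseteq I^3$. If $E$ is contained in any good relation, then $(A,E)$ is
separable.
\end{lemma}
\begin{proof}
Let $M$ and $\pi$ witness separability. Adjoin an identity $1$ to $M$ and
redefine $\pi(e)=1$. Extend $\pi$ to a surjection from a finite set $A'$ of
IRIs onto $M$, and put
\[ T=\{(u,v,w)\in(A')^3\mid\pi(u)\pi(v)=\pi(w)\}. \]
Then $E\subseteq T$. Associativity gives (G1). It also gives (G2), if we
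choose $t$ with $\pi(t)=\pi(s)\pi(u)$. For (G3), take $d=a$ and $d'=b$.

Conversely, let $T\supseteq E$ be good. Let $M$ be the finite semigroup of all
binary relations on the set of terms occurring in $T$, under composition from
left to right. Put $\pi(u)=\{(s,z)\mid T(s,u,z)\}$. For $(u,v,w)\in T$,
property (G1) says $\pi(u)\pi(v)\subseteq\pi(w)$, and (G2) gives the reverse
inclusion. By (G3), the pair $(e,d)$ is in $\pi(a)$ but not in $\pi(b)$.
\end{proof}

\subsection{The reduction}

Let $H$ be as in Lemma~\ref{lemdiff}, and fix distinct IRIs $p_1,p_2,p_3$ that
do not occur in $H$. Every graph $G$ determines the relation
\[ T_G=\{(u_1,u_2,u_3)\mid\text{for some $m$, $(m,p_i,u_i)\in G$ for
$i=1,2,3$}\}. \]
In the other direction, fix a computable injection $\tau\mapsto m_\tau$ from
$I^3$ to $I$. For finite $T\subseteq I^3$, let
\[ D_T=\{(m_\tau,p_i,\tau_i)\mid\tau=(\tau_1,\tau_2,\tau_3)\in T,\ i=1,2,3\}. \]
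For $G=D_T\cup H$ we then have $T_G=T$.

Write $[r_1,r_2,r_3]$ for the pattern
\[ (\q m,p_1,r_1)\AND(\q m,p_2,r_2)\AND(\q m,p_3,r_3), \]
with a different auxiliary variable $\q m$ at each use. Values for the
displayed variables extend to an answer of this pattern on $G$ exactly when
they turn $(r_1,r_2,r_3)$ into a member of $T_G$. Define
\begin{align*}
P_1={}&[e,a,\q x],\\
P_2={}&\Body\OPT\Head,\\
\Body={}&[\q u,\q v,\q w]\AND[\q s,\q u,\q t]\AND[\q t,\q v,\q z]\\
&{}\AND[\q{u'},\q{v'},\q{w'}]\AND[\q{s'},\q{w'},\q{z'}],\\
\Head={}&[\q s,\q w,\q z]\AND[\q{s'},\q{u'},\q{t'}]\AND[\q{t'},\q{v'},\q{z'}]\\
&{}\AND[e,b,\q x].
\end{align*}
The only variable common to $P_1$ and $P_2$ is $\q x$, and it does not occur
in $\Body$.

\begin{lemma} \label{lemcore}
Suppose $(e,e,e)\in T_G$. Then $\sem{P_1}\smallsetminus\sem{P_2}$ is nonempty
if and only if $T_G$ is good.
\end{lemma}
\begin{proof}
Let $T_G$ be good, with $d$ and $d'$ as in (G3). Then $P_1$ has an answer
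$\mu$ with $\mu(\q x)=d$. By (G1), (G2) and $T_G(e,b,d')$, every answer of
$\Body$ is compatible with an answer of $\Head$. So every answer $\mu_2$ of
$P_2$ binds $\q x$ and satisfies $T_G(e,b,\mu_2(\q x))$. Hence
$\mu_2(\q x)\neq d$, and $\mu_2$ is not compatible with $\mu$.

Conversely, let $\mu\in\sem{P_1}\smallsetminus\sem{P_2}$ and put
$d=\mu(\q x)$, so that $T_G(e,a,d)$. Every answer of $\Body$ is compatible with
an answer of $\Head$. Otherwise it would itself be an answer of $P_2$, and it
would be compatible with $\mu$, their domains being disjoint.

Values satisfying the premises of (G1) can be completed to an answer of
$\Body$ by giving the primed variables the value $e$. A compatible answer of
$\Head$ then yields the conclusion of (G1). Property (G2) follows in the same
way, now giving $\q u,\q v,\q w,\q s,\q t,\q z$ the value $e$. Giving all
displayed variables the value $e$ shows that $\Body$ has an answer. Hence so
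does $\Head$, and $T_G(e,b,d')$ for some $d'$.

Finally, suppose $T_G(e,b,d)$. Give $\q x$ the value $d$ and all other
displayed variables the value $e$. This extends to an answer of
$\Body\AND\Head$, hence of $P_2$, that is compatible with $\mu$. This
contradiction proves (G3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmund}]
Put $P_F=\Delta(P_1,P_2)$. This pattern has no UNION, two OPT operators and
$h(F)$ filters. We claim that an instance $(A,E)$ is separable if and only if
$\langle D_E\rangle\AND P_F$ is satisfiable. Since $P_F$ is fixed and $D_E$ is
computable from $E$, this proves the theorem.

If the instance is separable, take a good $T$ with
$E\subseteq T\subseteq I^3$ from Lemma~\ref{lemgood}, and let $G=D_T\cup H$.
Then $D_E\subseteq G$ and $T_G=T$. By Lemmas~\ref{lemcore} and~\ref{lemdiff},
$P_F$ has an answer on $G$.

Conversely, suppose $\langle D_E\rangle\AND P_F$ has an answer on $G$. Then
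$D_E\subseteq G$, so $(e,e,e)\in E\subseteq T_G$. By Lemmas~\ref{lemdiff}
and~\ref{lemcore}, $T_G$ is good. By Lemma~\ref{lemgood}, the instance is
separable.
\end{proof}

\begin{remark}
The classification in \cite{zvp} is summarized there in terms of whether
inconsistent filter conditions can be formed. For general languages this is
not the dividing line. Every finite set of constraints $\isLit(\q x)$ is
consistent, yet a single such filter gives undecidability. On the other hand,
adding an unsatisfiable constraint to a language adds no requirement, and so
creates no conflict.
\end{remark}

\section{Maximal fragments with simple constraints} \label{secmax}

For simple constraints, $S\vdash C$ is in NP\@. Indeed, by invariance it
suffices to guess values among the constants of $C$ and $|\var C|$ further
elements of each of $I$, $B$ and $L$. So a language of simple constraints has
a decidable satisfiability problem exactly when it is conflict-free. In that
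case the problem is in NP, by the procedure in the proof of
Proposition~\ref{propfinite}. We now list these languages.

Say that a valuation $\nu$ \emph{supports} $C$ if $\nu|_{S'}\models C$ whenever
$S\subseteq S'\subseteq\var C$ and $S\vdash C$. Define the following languages
of simple constraints.
\begin{itemize}
\item
For an IRI $c$, let $F_c$ consist of those supported by the constant valuation
with value $c$.
\item
Let $F_=$ consist of those supported by a constant valuation whose value they
do not mention.
\item
Let $F_{\neq}$ consist of those supported by an injective valuation none of
whose values they mention.
\end{itemize}
By invariance, the choice of the valuation in the last two items is immaterial.

\begin{theorem} \label{thmmax}
Let $F$ be a language of simple constraints. Satisfiability for $\frag F$ is
decidable if and only if $F$ is contained in $F_=$, in $F_{\neq}$, or in $F_c$
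for some IRI $c$. These languages are pairwise incomparable, and each has an
NP-complete satisfiability problem.
\end{theorem}

A similar alternative between constant and injective assignments appears in
Bodirsky and K\'ara's classification of equality constraint satisfaction
problems \cite{bk}. Here the pigeonhole principle suffices.

\begin{proof}
Each listed language is conflict-free. A constraint supported by some
valuation has no domain conflict. Moreover, finitely many constraints of one
listed language are supported by a common valuation, and this valuation meets
all their requirements.

Conversely, let $F$ be conflict-free. We first show that every finite subset
$F_0\subseteq F$ is contained in $F_{\neq}$ or in some $F_c$. Let $W$ be the
set of constants in $F_0$, and let $m\geq1$ bound the number of variables of
each member. Take a set $Y$ of $m(m+|W|)$ variables, and consider all renamed
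copies of members of $F_0$ with variables in $Y$. They have finitely many
requirements, so one valuation $\nu$ meets them all. Since there is no domain
conflict, $\nu$ supports every copy.

If $\nu$ has the same value $c$ on $m$ variables of $Y$, the copies on these
variables show that $F_0\subseteq F_c$. Otherwise $\nu$ takes at least $m+|W|$
distinct values on $Y$. Then some $m$ variables have distinct values outside
$W$, and the copies on these variables show that $F_0\subseteq F_{\neq}$.

Now suppose $F$ is contained in none of the listed languages. Choose
$C_{\neq}\in F\setminus F_{\neq}$ and $C_=\in F\setminus F_=$. For each IRI $c$
mentioned in $C_=$, choose $C_c\in F\setminus F_c$. For every other IRI $c$ we
already have $C_=\notin F_c$. The finitely many chosen constraints contradict
the previous step.

For incomparability, note that $\q x\neq\q y$ lies only in $F_{\neq}$, and
$\q x=c$ lies only in $F_c$. Also, $\q x=\q y$ lies in
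$F_=\setminus F_{\neq}$, and $\q x\neq c$ lies in $F_=\setminus F_c$. Finally,
each language contains $\bound(\q x)$, which gives NP-hardness \cite{zvp}.
\end{proof}

\begin{example}
The two decidable fragments of \cite{zvp} are contained in $\frag{F_=}$ and
$\frag{F_{\neq}}$, respectively. Both can be extended by the conditions
$\neg\bound(\q x)\lor\q x\neq c$, although the first disjunct alone causes
undecidability. The language $F_c$ contains $\bound(\q x)$, $\q x=\q y$,
$\q x=c$, and $\q x\neq d$ for all constants $d\neq c$. Thus equality tests
against one fixed IRI are decidable, whereas tests against two IRIs, or against
one literal, are not. \qed
\end{example}

The criterion is itself effective.

\begin{corollary}
Given finitely many simple constraints, it is coNP-complete to determine
whether their closure under renaming has a decidable satisfiability problem.
\end{corollary}
\begin{proof}
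It suffices to consider $F_=$, $F_{\neq}$, and $F_c$ for the IRIs $c$ in the
input. That $C$ is outside one of these languages is certified by a mapping
$\mu\models C$ and a scheme $S'$ with $\dom\mu\subseteq S'\subseteq\var C$ on
which the corresponding valuation fails $C$. One such certificate per language
shows undecidability, so the problem is in coNP\@. For hardness, take a
propositional formula $\varphi$ and the constraint
\[ \varphi(\bound(\q{x_1}),\dots,\bound(\q{x_n}))\land\neg\bound(\q y). \]
It has a domain conflict if $\varphi$ is satisfiable, and no requirement at
all otherwise.
\end{proof}

\section{Satisfiability of stable patterns} \label{secstable}

The pattern $P_F$ has an OPT inside the right operand of another, and the
variable $\q x$ links the inner optional part to the outer left operand. This
section considers patterns without such links, which we call stable. They
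always have small witnesses, in the spirit of the static analysis of
well-designed and weakly well-designed patterns \cite{lpps,kk18}.

\subsection{Stable patterns}

Define a set $\cert P$ of variables that are bound in every answer of $P$. For
a triple pattern it is $\var P$. For AND take the union of the two sets, and
for UNION their intersection. For $P_1\OPT P_2$ and $P_1\FILTER C$ take
$\cert{P_1}$. For a scheme $X$, the \emph{$X$-stable} patterns are defined as
follows.
\begin{itemize}
\item
Every triple pattern is $X$-stable.
\item
$Q_1\UNION Q_2$ is $X$-stable if both operands are.
\item
$Q_1\AND Q_2$ is $X$-stable if $Q_1$ is $(X\cup\var{Q_2})$-stable and $Q_2$ is
$(X\cup\var{Q_1})$-stable.
\item
$Q_1\FILTER C$ is $X$-stable if $Q_1$ is $(X\cup\var C)$-stable.
\item
$Q_1\OPT Q_2$ is $X$-stable if $Q_1$ is, and
$X\cap\var{Q_2}\subseteq\cert{Q_1}$.
\end{itemize}
A pattern is \emph{stable} if, for each of its subpatterns $P_1\OPT P_2$, the
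operand $P_2$ is $\var{P_1}$-stable.

\begin{example}
An OPT-free pattern is $X$-stable for every $X$. Hence a pattern is stable if
no OPT occurs in the right operand of another. In particular, all patterns
with at most one OPT are stable.

A UNION-free pattern $P$ is \emph{well-designed} \cite{pag} if
$\var C\subseteq\var Q$ for each subpattern $Q\FILTER C$, and if, for each
subpattern $Q=Q_1\OPT Q_2$, the variables of $Q_2$ that occur outside $Q$ also
occur in $Q_1$. Let $Q$ be a subpattern of such a $P$, and let $X$ consist of
variables occurring outside $Q$. By induction on $Q$, it is $X$-stable and
$X\cap\var Q\subseteq\cert Q$. For AND and FILTER, the variables added to $X$
occur outside the operand concerned, and a filter contributes no new variable.
For OPT, we have
$X\cap\var{Q_2}\subseteq X\cap\var{Q_1}\subseteq\cert{Q_1}$. So well-designed
patterns, and unions of them, are stable. \qed
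\end{example}

To a language $F$ we associate a structure with universe $U$. It has equality,
a name for every constant, the unary relations $I$, $B$ and $L$, and, for each
$C\in F$ and $S\subseteq\var C$, the $|S|$-ary relation formed by the mappings
with domain $S$ that satisfy $C$. The \emph{existential theory of $F$} is the
set of existential first-order sentences true in this structure.

\begin{theorem} \label{thmstable}
Let $F$ be a constraint language.
\begin{enumerate}
\item
If the existential theory of $F$ is decidable, then so is satisfiability for
stable $\frag F$ patterns.
\item
If $F$ consists of simple constraints, this problem is in $\Sigma_2^p$.
\item
If $F$ has a conflict, the problem is $\Sigma_2^p$-hard, already for patterns
with one OPT and $h(F)$ filters (UNION being allowed).
\end{enumerate}
\end{theorem}

Some assumption is needed in the first item. If $F$ contains all polynomial
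equations over integer literals, then \eqref{eqsingle} already includes
Hilbert's tenth problem. For simple constraints, Theorems~\ref{thmgamma},
\ref{thmund} and~\ref{thmstable} combine into an exact boundary.

\begin{corollary}
Let $F$ be a language of simple constraints, and let
$f,o\in\mathbb N\cup\{\infty\}$. Satisfiability for $\frag F$ patterns with at
most $f$ filters and at most $o$ OPT operators is undecidable if and only if
$F$ has a conflict, $f\geq h(F)$, and $o\geq2$. The same is true for
UNION-free patterns.
\end{corollary}

\subsection{Small witnesses}

Following \cite{zvp}, let $\rho(Q)$ be the OPT-free pattern obtained by
recursively replacing each $Q_1\OPT Q_2$ by $Q_1$.

\begin{lemma} \label{lemrho}
If $Q$ is $X$-stable, then $\sem Q|_X=\sem{\rho(Q)}|_X$ for every graph $G$.
\end{lemma}
\begin{proof}
By induction on $Q$. Triple patterns and UNION are immediate. For FILTER, the
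restriction of a mapping to $X\cup\var C$ determines both its restriction to
$X$ and whether it satisfies $C$.

For AND, put $X_1=X\cup\var{Q_2}$ and $X_2=X\cup\var{Q_1}$. If the mappings in
$\Omega_i$ have domains within $\var{Q_i}$, then
\[ (\Omega_1\Join\Omega_2)|_X=(\Omega_1|_{X_1}\Join\Omega_2|_{X_2})|_X, \]
because all shared variables are retained. Apply this to $\Omega_i=\sem{Q_i}$
and to $\Omega_i=\sem{\rho(Q_i)}$.

For $Q=Q_1\OPT Q_2$, every answer of $Q_1$ extends to an answer of $Q$. Every
answer of $Q$ extends an answer of $Q_1$, and the added variables belong to
$\var{Q_2}\setminus\cert{Q_1}$. None of these is in $X$, so
$\sem Q|_X=\sem{Q_1}|_X$, and induction applies.
\end{proof}

\begin{lemma} \label{lemsmall}
Let $P$ be stable with $n$ occurrences of triple patterns, and let
$\mu\in\sem P$. There is a nonempty $G_0\subseteq G$ with at most $n$ triples
such that $\mu\in\semm P{G'}$ whenever $G_0\subseteq G'\subseteq G$.
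\end{lemma}
\begin{proof}
By induction on $P$; subpatterns of a stable pattern are stable. For a triple
pattern $t$, take $\{\mu(t)\}$. For UNION and FILTER, use the graph obtained
from the operand that produces $\mu$. If $\mu$ is obtained by joining answers
of the two operands of an AND or an OPT, take the union of the two graphs.

There remains $P=P_1\OPT P_2$ with
$\mu\in\sem{P_1}\smallsetminus\sem{P_2}$. Take the graph $G_0$ for $\mu$ and
$P_1$, and let $G_0\subseteq G'\subseteq G$. Compatibility with $\mu$ depends
only on the restriction to $\var{P_1}$. So, by Lemma~\ref{lemrho}, no answer
of $\rho(P_2)$ on $G$ is compatible with $\mu$. Since $\rho(P_2)$ is OPT-free,
its answers on $G'$ are among its answers on $G$. By Lemma~\ref{lemrho} again,
no answer of $P_2$ on $G'$ is compatible with $\mu$. Hence
$\mu\in\semm P{G'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmstable}}

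\emph{Item 1.} By Lemma~\ref{lemsmall}, we need only consider graphs listed as
$n$ triples, possibly with repetitions. Introduce first-order variables
$z_1,\dots,z_{3n}$ for their entries. Every answer of a subpattern has the
form $\q x\mapsto z_{\sigma(\q x)}$ for one of the finitely many partial
functions $\sigma$ from $\var P$ to $\{1,\dots,3n\}$.

By induction on a subpattern $Q$, we construct for each $\sigma$ a
quantifier-free formula saying that this mapping is an answer of $Q$. Triple
patterns, compatibility and equality of mappings are expressed by equalities.
A filter is expressed by one of the relations associated with its constraint.
The quantifiers over mappings in the semantics of AND and OPT become finite
disjunctions and conjunctions. Take the disjunction over all $\sigma$ of the
formulas for $P$, add that each listed triple is in
$(I\cup B)\times I\times U$, and quantify the $z_i$ existentially. The
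resulting sentence is true if and only if $P$ is satisfiable.

\medskip
\emph{Item 2.} Guess a graph $G$ with at most $n$ triples. By invariance, its
entries can be taken from the constants of $P$ and $3n$ further elements of
each of $I$, $B$ and $L$. Then construct an answer nondeterministically. At a
triple pattern choose a matching triple, and at a UNION choose an operand. At
an AND construct two answers and check compatibility, and at a FILTER check
the constraint. At $P_1\OPT P_2$, either proceed as for AND, or construct an
answer $\mu_1$ of $P_1$ and verify that no answer of $P_2$ is compatible with
it.

By Lemma~\ref{lemrho}, we may replace $P_2$ by $\rho(P_2)$ in this last test.
Whether an OPT-free pattern has an answer on $G$ compatible with $\mu_1$ is in
NP, by the procedure just described. So the whole algorithm runs in
nondeterministic polynomial time with an NP oracle.

\medskip
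\emph{Item 3.} The argument follows the lower bound of Sagiv and Yannakakis
for containment of positive queries \cite{sy}. The following problem is
$\Sigma_2^p$-complete \cite{stockmeyer}: given a CNF formula
$\varphi(\bar x,\bar y)$, is there a truth assignment $\alpha$ to $\bar x$ for
which $\varphi(\alpha,\bar y)$ is unsatisfiable? We may assume that there is at
least one clause and that no clause is empty.

Let $H$ be as in Lemma~\ref{lemdiff}, and take distinct IRIs $c_0,c_1,p$ not
occurring in $H$. Let $D=\{(c_0,p,c_0),(c_1,p,c_1)\}$ and
\[ Q_1=\langle D\rangle\AND\Bigl(\bigAND_{x\in\bar x}
\bigl((c_0,p,\q x)\UNION(c_1,p,\q x)\bigr)\Bigr). \]
Obtain $Q_2$ from $\varphi$ by replacing conjunction by AND, disjunction by
UNION, each positive occurrence of a variable $z$ by $(c_1,p,\q z)$, and each
$\neg z$ by $(c_0,p,\q z)$. We claim that $\Delta(Q_1,Q_2)$ is satisfiable
exactly for the yes-instances.

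Suppose $\varphi(\alpha,\bar y)$ is unsatisfiable. On $G=D\cup H$, the mapping
$\mu:\q x\mapsto c_{\alpha(x)}$ is an answer of $Q_1$. A compatible answer of
$Q_2$ would give a partial truth assignment that is consistent with $\alpha$
and satisfies every clause. So there is none, and Lemma~\ref{lemdiff} shows
that $\Delta(Q_1,Q_2)$ is satisfiable.

Conversely, if $\Delta(Q_1,Q_2)$ is satisfiable, there are $G$ and
$\mu\in\sem{Q_1}\smallsetminus\sem{Q_2}$. Then $D\subseteq G$. For each
$x\in\bar x$, choose $\alpha(x)$ with $(c_{\alpha(x)},p,\mu(\q x))\in G$.
Suppose some assignment $\beta$ to $\bar y$ made $\varphi(\alpha,\beta)$ true.
Extend $\mu$ by $\q y\mapsto c_{\beta(y)}$. The extension maps at least one
triple pattern of every clause into $G$. A restriction of it is therefore an
answer of $Q_2$ compatible with $\mu$, a contradiction. \qed

\section{Extension to further operators} \label{secext}

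The W3C algebra \cite{sparql} has subqueries, with
$\sem{\SELECT_X\,P}=\sem P|_X$. It also attaches a condition to optional
matching. The answers of $P_1\OPT_C P_2$ are those of
$(P_1\AND P_2)\FILTER C$, together with the answers $\mu_1$ of $P_1$ for which
no compatible answer $\mu_2$ of $P_2$ satisfies $\mu_1\cup\mu_2\models C$.
Expressing this operator by the binary one is nontrivial \cite{kontchakov}, so
we treat it directly.

\begin{proposition}
Theorem~\ref{thmgamma} and the decidability criterion of
Corollary~\ref{cordich} remain true when $\SELECT_X$ and $\OPT_C$, with
$C\in F$, are allowed. Here each $\OPT_C$ counts as a filter, and
\begin{align*}
\Gamma(\SELECT_X\,P_1)&=\{S\cap X\mid S\in\Gamma(P_1)\},\\
\Gamma(P_1\OPT_C P_2)&=\Gamma((P_1\AND P_2)\FILTER C)\cup\Gamma(P_1).
\end{align*}
\end{proposition}
\begin{proof}
Undecidability is inherited, and Lemma~\ref{lemdom} extends immediately. It
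remains to extend the induction in Lemma~\ref{lemcollect}. For $\SELECT_X$,
intersect the scheme obtained by induction with $X$.

For $P_1\OPT_C P_2$, a scheme in $\Gamma((P_1\AND P_2)\FILTER C)$ is handled by
the cases for AND and FILTER\@. So let $S\in\Gamma(P_1)$, and obtain $S_1'$ and
$\Lambda_1$ by induction. Suppose first that no $S_2\in\Gamma(P_2)$ satisfies
$S_1'\cup S_2\vdash C$. By Lemma~\ref{lemdom}, an answer of $P_1$ with domain
$S_1'$ is then kept unchanged, so $S_1'$ and $\Lambda_1$ will do. Otherwise,
apply induction to such an $S_2$, obtaining $S_2'$ and $\Lambda_2$, and put
$S'=S_1'\cup S_2'$. As there is no domain conflict, $S'\vdash C$. Take
$\Lambda=\Lambda_1\cup\Lambda_2\cup\{(C,S'\cap\var C)\}$.
\end{proof}

\section{Conclusion} \label{secconcl}

Once single filter conditions can be tested, conflicts are the only source of
undecidability for patterns built with AND, UNION, OPT and FILTER\@. A pattern
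with too few filters to form a conflict can be analyzed through its bound
variables alone. A single use of a smallest conflict, with two OPT operators,
already encodes the word problem for finite semigroups.

Several questions lie outside these results. Our criterion for stable patterns
with arbitrary predicates is sufficient, and we have not shown it to be
necessary. We have used AND freely, and have not considered property paths,
BIND or aggregates. It would also be interesting to classify containment and
equivalence over arbitrary constraint languages, for classes such as the
well-designed patterns.

\begin{thebibliography}{ZVWW18}

\bibitem[AG08]{ag}
R.~Angles and C.~Gutierrez.
\newblock The expressive power of SPARQL.
\newblock In {\em Proc.\ ISWC}, pages 114--129, 2008.

\bibitem[AP11]{ap}
M.~Arenas and J.~P\'erez.
\newblock Querying semantic web data with SPARQL.
\newblock In {\em Proc.\ PODS}, pages 305--316, 2011.

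\bibitem[BFW00]{bfw}
P.~Buneman, W.~Fan, and S.~Weinstein.
\newblock Path constraints in semistructured databases.
\newblock {\em Journal of Computer and System Sciences}, 61(2):146--193, 2000.

\bibitem[BK08]{bk}
M.~Bodirsky and J.~K\'ara.
\newblock The complexity of equality constraint languages.
\newblock {\em Theory of Computing Systems}, 43(2):136--158, 2008.

\bibitem[Gur66]{gurevich}
Yu.~Gurevich.
\newblock The word problem for certain classes of semigroups (in Russian).
\newblock {\em Algebra i Logika}, 5(5):25--35, 1966.

\bibitem[HFZ$^+$16]{han}
X.~Han, Z.~Feng, X.~Zhang, X.~Wang, G.~Rao, and S.~Jiang.
\newblock On the statistical analysis of practical SPARQL queries.
\newblock arXiv:1603.06729, 2016.

\bibitem[KK18]{kk18}
M.~Kaminski and E.V. Kostylev.
\newblock Complexity and expressive power of weakly well-designed SPARQL.
\newblock {\em Theory of Computing Systems}, 62(4):772--809, 2018.

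\bibitem[KK19]{kk19}
M.~Kaminski and E.V. Kostylev.
\newblock Subsumption of weakly well-designed SPARQL patterns is undecidable.
\newblock arXiv:1901.09353, 2019.

\bibitem[KoK16]{kontchakov}
R.~Kontchakov and E.V. Kostylev.
\newblock On expressibility of non-monotone operators in SPARQL.
\newblock In {\em Proc.\ KR}, 2016.

\bibitem[KPT06]{kpt}
Ph.G. Kolaitis, J.~Panttaja, and W.-C. Tan.
\newblock The complexity of data exchange.
\newblock In {\em Proc.\ PODS}, pages 30--39, 2006.

\bibitem[LPPS13]{lpps}
A.~Letelier, J.~P\'erez, R.~Pichler, and S.~Skritek.
\newblock Static analysis and optimization of semantic web queries.
\newblock {\em ACM Transactions on Database Systems}, 38(4):article 25, 2013.

\bibitem[PAG09]{pag}
J.~P\'erez, M.~Arenas, and C.~Gutierrez.
\newblock Semantics and complexity of SPARQL.
\newblock {\em ACM Transactions on Database Systems}, 34(3):article 16, 2009.

\bibitem[PS14]{ps}
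R.~Pichler and S.~Skritek.
\newblock Containment and equivalence of well-designed SPARQL.
\newblock In {\em Proc.\ PODS}, pages 39--50, 2014.

\bibitem[Sap15]{sapir}
M.~Sapir.
\newblock Minsky machines and algorithmic problems.
\newblock arXiv:1504.07736, 2015.

\bibitem[SPA13]{sparql}
SPARQL 1.1 query language.
\newblock W3C Recommendation, March 2013.

\bibitem[Sto76]{stockmeyer}
L.J. Stockmeyer.
\newblock The polynomial-time hierarchy.
\newblock {\em Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem[SY80]{sy}
Y.~Sagiv and M.~Yannakakis.
\newblock Equivalences among relational expressions with the union and
difference operators.
\newblock {\em Journal of the ACM}, 27(4):633--655, 1980.

\bibitem[TVZ14]{tvz}
T.~Tan, J.~Van~den Bussche, and X.~Zhang.
\newblock Undecidability of satisfiability in the algebra of finite binary
relations with union, composition, and difference.
\newblock arXiv:1406.0349, 2014.

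\bibitem[ZVP16]{zvp}
X.~Zhang, J.~Van~den Bussche, and F.~Picalausa.
\newblock On the satisfiability problem for SPARQL patterns.
\newblock {\em Journal of Artificial Intelligence Research}, 56:403--428, 2016.
\newblock arXiv:1406.1404.

\bibitem[ZVWW18]{zvww}
X.~Zhang, J.~Van~den Bussche, K.~Wang, and Z.~Wang.
\newblock On the satisfiability problem of patterns in SPARQL~1.1.
\newblock In {\em Proc.\ AAAI}, pages 2054--2061, 2018.

\end{thebibliography}

\end{document}
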